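# Well-posed optimization problems with monotone equilibrium constraints: a sharp dimension threshold for computability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a well-posed optimization problem with equilibrium constraints can always be solved numerically. The parameter ranges over $[0,1]^m$ and the equilibrium over $[-1,1]^n$. The data are continuous, and the bifunction is monotone, zero on the diagonal and convex in its last variable. Well-posedness is taken in the sense of Hadamard: the solution is unique and is stable under uniform perturbations of the data within this class. If $m\le 3$ or $n\le 2$, a single algorithm solves every such problem to any prescribed accuracy. If $m\ge4$ and $n\ge3$, there is such a problem with computable $C^\infty$ data whose solution is not computable. For $m\ge5$ and $n\ge3$, Hadamard well-posedness itself is undecidable for rational piecewise quadratic data.

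*Keywords:* Optimization problems with equilibrium constraints; Hadamard well-posedness; Monotonicity; Computability; Hopf invariant

## 1. Introduction

A main reason for studying well-posedness is the expectation that a well-posed problem can be solved by approximation. Tykhonov [1] required approximate solutions to converge to the unique solution, and Hadamard required that solution to depend continuously on the data. The two requirements are compared in [2,3]. Beeson [4, p. 368] reads Hadamard's condition as an attempt to say that the solution should be computable. For minimization problems and equilibrium problems with continuous data on a cube, the expectation is correct. A unique solution can be computed from the data by discarding the regions that contain no solution (see [5,6] for this principle).

Optimization problems with equilibrium constraints are harder, because their feasible sets can collapse under small changes of the data. Their well-posedness was studied by Morgan [7] for bilevel programs and by Lignola and Morgan [8] for variational inequality constraints. Fang, Hu and Huang [9] treated constraints given by monotone bifunctions. Their results show that, for continuous data on compact finite dimensional sets and under the usual convexity assumptions, Tykhonov-type well-posedness amounts to uniqueness of the solution. More recently, Royset [10] studied stable approximations of bilevel programs, and Bolte, Le, Pauwels and Vaiter [11] proved geometric and complexity-theoretic hardness results. These works do not determine whether a problem that is both uniquely solvable and stable can be solved by an algorithm.

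In this paper we answer that question for the monotone problems of [9] with continuous data on $[0,1]^m\times[-1,1]^n$. Stability refers to uniform perturbations within the same class. *The answer is yes if and only if $m\le3$ or $n\le2$.* In these dimensions we give an algorithm that needs no smoothness, constraint qualification, uniqueness of equilibria or known modulus of stability. We claim no bound on its running time. In all other dimensions we construct a problem

$$\min\ |x|^2+|u|^2\quad\text{s.t.}\quad u\in\operatorname*{argmin}_{v\in[-1,1]^n}g(x,v),\qquad x\in[0,1]^m,$$

with $g$ computable, $C^\infty$ and convex in $v$. It is well-posed in both senses, and its solution encodes the halting problem.

The closest earlier work concerns systems of equations. Čadek et al. [12] encoded quadratic Diophantine equations in extension problems for maps into spheres, and we owe this idea to them. Franek and Krčál [13] deduced that robust solvability of $n$ equations on an $m$-dimensional simplicial complex is undecidable for odd $n\ge3$ and $m\ge2n-2$. They also proved decidability for $m\le2n-3$ or $n\le2$. Thus the pair $(4,3)$ already occurs in their work, for general complexes. Franek, Ratschan and Zgliczynski [14] showed that no algorithm using only approximate data decides all robust systems of equations and inequalities on cubes of arbitrary dimension.

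Those impossibility results concern families of feasibility problems. Ours concerns a single stable problem with a unique solution, and it requires an encoding inside the four-dimensional cube by convex equilibrium sets. Our algorithm also faces a different topological problem, since the target sphere is replaced by a varying convex set with a ball removed.

## 2. Preliminaries and notations

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\|\cdot\|$ for the supremum norm of a function. A *rational polyhedron* is a finite union of convex polytopes with rational vertices. Throughout, $X$ is a nonempty rational polyhedron of dimension $m$, and $K\subset R^n$ is a nonempty rational convex polytope.

Let $\mathcal H$ be the set of continuous functions $h:X\times K\times K\to R$ such that, for all $x,u,v$,

$$h(x,u,u)=0,\qquad h(x,u,v)+h(x,v,u)\le0,\qquad h(x,u,\cdot)\text{ is convex}.$$

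Put $\mathcal D=C(X\times K)\times\mathcal H$. For $(f,h)\in\mathcal D$, the problem OPEC$(f,h)$ is

$$\min f(x,u)\quad\text{s.t.}\quad x\in X,\quad u\in T_h(x)=\{u\in K:h(x,u,v)\ge0,\ \forall v\in K\}.$$

Its feasible set, the graph of $T_h$, is denoted by $\Gamma_h$. The gap function

$$G_h(x,u)=\max_{v\in K}h(x,v,u)$$

is continuous, nonnegative and convex in $u$, and $\|G_h-G_{h'}\|\le\|h-h'\|$.

**Lemma 2.1** ([15]; see [9, Lemmas 2.1 and 2.2]). *Let $h\in\mathcal H$. Then $T_h(x)\ne\emptyset$ for all $x$, and $\Gamma_h=\{G_h=0\}$. If $h(x,\cdot,\cdot)$ is strictly monotone, then $T_h(x)$ is a singleton.*

In particular, OPEC$(f,h)$ always has a solution. By [9, Theorems 3.5 and 4.4], it is well-posed in the sense of [9] exactly when that solution is unique.

**Definition 2.1** (See [5,6]). A *name* of a continuous function on a rational polyhedron is a sequence of rational polynomials whose $k$th term approximates it uniformly within $2^{-k}$. The function is *computable* if a Turing machine produces a name of it. A point is *computable* if a Turing machine produces rational approximations to it of any requested accuracy.

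Names of $G_h$, of sums and of maxima can be computed from names of the functions involved. Strict positivity of a named function on a rational polyhedron is *semidecidable*: there is a test that halts exactly when it holds.

A number is *left computable* if it is the limit of a computable strictly increasing sequence of rationals. Such a number need not be computable [16]. An example is $\sum_{k\in H}4^{-k}$, where $H\subset\{1,2,\dots\}$ is the halting set.

A *quadratic system* $E$ is a system

$$a_0=1,\qquad q_j(a):=\sum_{i,l=0}^{p}q^j_{il}a_ia_l=0\quad(j=1,\dots,J),\tag{1}$$

with symmetric integer matrices $(q^j_{il})$. It is *solvable* if it has an integer solution. Every Diophantine equation can be put in this form by introducing variables for products, homogenizing with $a_0$ and doubling. The Davis–Putnam–Robinson–Matiyasevich theorem therefore reads as follows.

**Lemma 2.2** ([17]). *For every computably enumerable set $H$ of positive integers there is a computable sequence of quadratic systems $E_k$ such that $E_k$ is solvable if and only if $k\in H$.*

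Homology has integer coefficients. We use simplicial approximation, the homotopy extension property and the Hurewicz theorem as in [18], together with the following classical fact.

**Lemma 2.3** ([18,19]). *The Hopf invariant is an isomorphism $\pi_3(S^2)\to\mathbb Z$. For a piecewise linear map, it is the linking number of the oriented preimages of two generic points.*

## 3. Hadamard well-posedness for optimization problems with equilibrium constraints

In this section we characterize stability in terms of continuous approximate equilibria.

**Definition 3.1.** OPEC$(f,h)$ is *Hadamard well-posed* if it has a unique solution $z^*$ and the following holds: whenever $(f_k,h_k)\in\mathcal D$ converge uniformly to $(f,h)$ and $z_k$ solves OPEC$(f_k,h_k)$, we have $z_k\to z^*$.

**Definition 3.2.** A *$\delta$-response* for $h$ is a continuous map $s:X\to K$ with $G_h(x,s(x))\le\delta$ for all $x$. A point $z\in\Gamma_h$ is *essential* if, for each neighborhood of $z$, there is $\delta>0$ such that the graph of every $\delta$-response meets that neighborhood.

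**Lemma 3.1.** *Let $h\in\mathcal H$ and $\delta>0$.*

(i) *There exists a $\delta$-response for $h$.*

(ii) *Let $s$ be a $\delta$-response and put $h'(x,u,v)=h(x,u,v)+\sqrt\delta\,\langle u-s(x),v-u\rangle$. Then $h'\in\mathcal H$, and $|u-s(x)|\le\delta^{1/4}$ on $\Gamma_{h'}$.*

**Proof.** (i) For $t>0$, the function $h_t=h+t\langle u,v-u\rangle$ belongs to $\mathcal H$ and is strictly monotone. Hence $T_{h_t}$ is single-valued. Its graph is compact, so it is continuous. On this graph $G_h\le\|h-h_t\|$, which is at most $\delta$ for small $t$.

(ii) Clearly $h'\in\mathcal H$. If $u\in T_{h'}(x)$, the choice $v=s(x)$ gives

$$\sqrt\delta\,|u-s(x)|^2\le h(x,u,s(x))\le G_h(x,s(x))\le\delta.\qquad\square$$

**Theorem 3.1.** *Let $(f,h)\in\mathcal D$. Then OPEC$(f,h)$ is Hadamard well-posed if and only if it has a unique solution and this solution is essential.*

**Proof.** Let $z^*$ be the unique solution. Suppose that it is not essential. Then there are $\delta_k\to0$ and $\delta_k$-responses whose graphs miss a fixed ball about $z^*$. Lemma 3.1(ii) gives $h_k\to h$ in $\mathcal H$ such that $\Gamma_{h_k}$ eventually misses the ball of half that radius. So the problem is not Hadamard well-posed.

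Conversely, let $z^*$ be essential, let $(f_k,h_k)\to(f,h)$ in $\mathcal D$, and let $z_k$ solve OPEC$(f_k,h_k)$. The compact sets $\{G_{h_k}\le\delta\}$ decrease to $\Gamma_{h_k}$ as $\delta\downarrow0$. By Lemma 3.1(i), there is therefore a $1/k$-response $s_k$ for $h_k$ whose graph lies within $1/k$ of $\Gamma_{h_k}$. It is a $(1/k+\|h_k-h\|)$-response for $h$. Since $z^*$ is essential, $d(z^*,\Gamma_{h_k})\to0$, and so

$$\limsup_{k\to\infty}f_k(z_k)\le f(z^*).$$

Every cluster point $z$ of $\{z_k\}$ thus satisfies $G_h(z)=0$ and $f(z)\le f(z^*)$. Hence $z=z^*$, and $z_k\to z^*$ by compactness. $\square$

**Remark 3.1.** Hadamard well-posedness implies well-posedness in the sense of [9]. The latter alone does not ensure computability, even for $X=[0,1]$ and $K=[-1,1]$. Let computable rationals $\alpha_k$ increase to a noncomputable $\alpha\in(0,1)$, and put

$$g(u)=\sum_k2^{-k}(\alpha_k-u)_+,\qquad h=g(v)-g(u),\qquad f=x^2+u^2.$$

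Then $T_h(x)=[\alpha,1]$, and the unique solution is $(0,\alpha)$. This example is unstable, as the response $s\equiv1$ shows.

## 4. Computability of solutions when $m\le3$ or $n\le2$

Infeasibility of a region can be detected from approximate data. The difficulty is to certify that a region does contain a feasible point. We shall do this with linear equations over the integers.

For a convex polytope $C\subset R^n$ and $r>0$, put

$$C[r]=\{u\in C:|u|\ge r\},\qquad L=2^{n+3}.$$

The topology of $C[r]$ may be complicated. The next lemma shows that at most a sphere survives when the removed ball is shrunk by the factor $L$.

**Lemma 4.1.** *The inclusion $C[r]\to C[r/L]$ is homotopic to a composition $C[r]\to S\to C[r/L]$, where $S$ is empty, a point, or a sphere of dimension at most $n-1$.*

**Proof.** We use induction on $n$. By scaling we may take $r=1$. Put $\rho=2^{-n-3}$. If $C[1]$ is empty, take $S=\emptyset$. This covers $n=0$, so assume $n\ge1$. Then $\rho\le1/16$.

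If $C$ misses the open ball of radius $\rho$ about $0$, then $C[\rho]=C$ is convex, and we take $S$ to be a point. If $C$ contains the closed ball, then $C[\rho]$ deformation retracts onto the boundary of that ball, which we take as $S$.

In the remaining case there is $c\in C$ with $|c|<\rho$. By separation, there is also a unit vector $e$ with $\langle u,e\rangle\ge-\rho$ on $C$. Choose a convex polytope $Q$ that contains the closed unit ball in its interior and lies in the ball of radius $2$. Put $F=C\cap Q$. Moving each point of $C\setminus Q$ toward $c$ until it reaches $Q$ is a deformation retraction of $C[1]$ onto $F[1]$. It suffices to factor the inclusion $F[1]\to C[\rho]$.

Suppose that some $w\in F$ has $\langle w,e\rangle\ge1/2$. For $u\in F[1]$, put $u_t=(1-t)u+tw$. Then

$$|u_t|\ge1-3t\ge\tfrac14\quad(0\le t\le\tfrac14),\qquad \langle u_t,e\rangle\ge\tfrac18-\rho\ge\rho\quad(\tfrac14\le t\le1).$$

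So $F[1]$ contracts to $w$ within $C[\rho]$.

Otherwise $|\langle u,e\rangle|\le1/2$ on $F$. Let $\pi$ be the orthogonal projection onto $e^\perp$, and put $F'=\pi(F)$. Then $\pi(F[1])\subset F'[1/2]$. For $y\in F'$, let $\lambda(y)$ be the point of $F\cap\pi^{-1}(y)$ that minimizes $\langle\cdot,e\rangle$. This map is continuous because $F$ is a polytope, and $|\lambda(y)|\ge|y|$. Moving along the fibers of $\pi$ shows that the inclusion is homotopic to

$$F[1]\xrightarrow{\ \pi\ }F'[1/2]\hookrightarrow F'[\rho]\xrightarrow{\ \lambda\ }C[\rho].$$

Since $\rho=(1/2)/2^{n+2}$, the induction hypothesis applies to the middle map. $\square$

**Definition 4.1.** Let $\Sigma$ be a finite simplicial complex with ordered vertices. A family $(Y_\sigma)_{\sigma\in\Sigma}$ of subsets of $R^n$ is *nested* if $Y_\tau\subset Y_\sigma$ whenever $\tau$ is a face of $\sigma$.

A *selection* of the family is a continuous map $s:|\Sigma|\to R^n$ with $s(\sigma)\subset Y_\sigma$ for all $\sigma$. A *chain selection* is a chain map $\varphi$ from the simplicial chains of $\Sigma$ to the singular chains of $R^n$ such that each $\varphi(\sigma)$ lies in $Y_\sigma$ and each vertex is sent to a single point.

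The dimension restriction enters only through the following lemma, whose proof is a standard type of induction over skeleta.

**Lemma 4.2.** *Assume that $m\le3$ or $n\le2$. Let $\dim\Sigma\le m$, and let $(C_\sigma)$ be a nested family of convex polytopes in $R^n$. If $(C_\sigma[r])$ has a chain selection, then $(C_\sigma[r/L^{2m}])$ has a selection.*

**Proof.** Lemma 4.1 has two consequences for a convex polytope $C$, a radius $t>0$ and $1\le k\le m$.

(a) A map $S^{k-1}\to C[t]$ that is zero on reduced homology extends to a map of the $k$-disc into $C[t/L]$.

For $k=1$ this is clear. For $k\ge2$, its composition with $C[t]\to S$ is null-homotopic, because the Hurewicz map $\pi_j(S^d)\to H_j(S^d)$, $j\ge1$, is injective when $j\le2$ or $d\le1$.

(b) Every class in $H_k(C[t])$ is represented in $C[t/L]$ by a map of $S^k$ based at any prescribed point of $C[t]$.

If $H_k(S)=0$, the constant map will do. Otherwise $S=S^k$. Every class of $H_k(S)$ is then spherical, and the image of $S$ lies in the same path component of $C[t/L]$ as every point of $C[t]$.

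Put $r_k=r/L^{2k}$. We construct a map $s$ on the $k$-skeleton and a chain selection $\varphi$ of $(C_\sigma[r_k])$ such that $\varphi(\sigma)$ is the singular simplex $s|_\sigma$ whenever $\dim\sigma\le k$. For $k=0$, the given chain selection defines $s$.

Suppose that this has been done for $k-1$, and let $\sigma$ be a $k$-simplex. The cycle defined by $s|_{\partial\sigma}$ is $\partial\varphi(\sigma)$. By (a), $s$ extends over $\sigma$ with values in $C_\sigma[r_{k-1}/L]$. The chain $\varphi(\sigma)-s|_\sigma$ is a cycle in that set. By (b), we can add to $s|_\sigma$ a sphere representing this cycle, without changing the boundary values. After doing so,

$$s(\sigma)\subset C_\sigma[r_k],\qquad s|_\sigma-\varphi(\sigma)=\partial d(\sigma)$$

for a $(k+1)$-chain $d(\sigma)$ in $C_\sigma[r_k]$.

Do this for every $k$-simplex, and let $d$ vanish in the other degrees. Since the family is nested, $\varphi+\partial d+d\partial$ is a chain selection of $(C_\sigma[r_k])$. It agrees with $s$ on the $k$-skeleton. At $k=m$ we obtain the required selection. $\square$

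**Theorem 4.1.** *Assume that $m\le3$ or $n\le2$. There is an algorithm that takes names of $(f,h)\in\mathcal D$ and a rational $\epsilon>0$, and has the following properties.*

(i) *If it halts, it returns a rational point $w$ with $|z-w|_\infty<\epsilon$ for every solution $z$ of OPEC$(f,h)$.*

(ii) *It halts whenever OPEC$(f,h)$ is Hadamard well-posed.*

**Proof.** Write $G=G_h$, $\Gamma=\Gamma_h$ and $Q(c,r)=\{u\in K:|u-c|_\infty\le r\}$. The algorithm searches through all finite collections of the following rational objects:

- a triangulation $\Sigma$ of $X$ and a nonempty subcomplex $\Sigma_0$, with underlying set $U$;
- a nested family $(C_\sigma)_{\sigma\in\Sigma}$ of nonempty convex polytopes in $K$;
- points $c,w$ and numbers $b$ and $r>0$;
- a triangulation $\Lambda$ of $K$ in which all the sets $P_\sigma=\{u\in C_\sigma:|u-c|_\infty\ge r\}$ are subcomplexes.

It tests four conditions:

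(A) $G>0$ on $\sigma\times\overline{K\setminus C_\sigma}$ for each $\sigma\in\Sigma_0$.

(B) The family $(P_\sigma)_{\sigma\in\Sigma_0}$ has no chain selection consisting of simplicial chains of $\Lambda$.

(C) $f<b$ on $U\times Q(c,r)$.

(D) $\max\{G,f-b\}>0$ on $\{z\in X\times K:|z-w|_\infty\ge\epsilon\}$.

In (B), simplicial chains are regarded as singular chains by ordering the vertices of $\Lambda$. This condition is decidable. There are finitely many choices for the images of the vertices, and for each choice the equations $\partial\varphi(\sigma)=\varphi(\partial\sigma)$ form a finite linear system over $\mathbb Z$. The other three conditions are semidecidable. The algorithm interleaves all the tests, and returns $w$ as soon as one collection passes all four.

*Proof of* (i). By (A) and compactness, every $\delta$-response $s$ with $\delta$ small enough satisfies $s(\sigma)\subset C_\sigma$ for $\sigma\in\Sigma_0$. Suppose that its graph misses $U\times Q(c,r)$. Then $s(\sigma)\subset P_\sigma$ for these $\sigma$. A simplicial approximation of $s|_U$ on a subdivision of $\Sigma_0$ has the same property, since each $P_\sigma$ is a subcomplex. Composing its chain map with the subdivision operator contradicts (B).

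Thus the graph of $s$ meets $U\times Q(c,r)$. Using Lemma 3.1(i) and letting $\delta\to0$, we see that $\Gamma$ meets this compact set. By (C), the optimal value is less than $b$. Every solution $z$ therefore has $\max\{G(z),f(z)-b\}=0$, and (D) gives $|z-w|_\infty<\epsilon$.

*Proof of* (ii). Let $z^*=(x^*,u^*)$ be the solution. Choose a rational $w$ with $|z^*-w|_\infty<\epsilon$. By uniqueness and compactness, (D) holds for some rational $b>f(z^*)$. Choose a rational polyhedral neighborhood $U$ of $x^*$ in $X$ and a rational $r>0$ such that $f<b$ on $U\times Q(u^*,2r)$. Put $\rho=r/(2L^{2m})$ and take a rational $c$ with $|c-u^*|<\rho$. Then (C) holds.

By Theorem 3.1, there is $\delta>0$ such that every $\delta$-response $s$ satisfies

$$|s(x)-u^*|<\rho\quad\text{for some }x\in U.\tag{2}$$

Take rational triangulations $\Sigma$ of $X$ and $\Lambda_0$ of $K$, with $U$ underlying a subcomplex $\Sigma_0$. Choose them so fine that $G$ varies by less than $\delta$ on every product $\sigma\times\tau$ of closed simplices. Define

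$$C_\sigma=\operatorname{conv}\bigcup\{\tau\in\Lambda_0:(\sigma\times\tau)\cap\Gamma\ne\emptyset\}.$$

These polytopes are nonempty and nested. The set $\overline{K\setminus C_\sigma}$ is covered by the simplices that do not occur in this union, so (A) holds. Convexity of $G$ in $u$ gives

$$G\le\delta\quad\text{on }\sigma\times C_\sigma.\tag{3}$$

Choose any admissible $\Lambda$, and suppose that (B) fails. On $P_\sigma$ we have $|u-c|\ge r$. Lemma 4.2, with the origin moved to $c$, gives a continuous map $s$ on $U$ such that $s(\sigma)\subset C_\sigma$ for $\sigma\in\Sigma_0$ and $|s-c|\ge2\rho$. Since the $C_\sigma$ are nonempty, convex and nested, $s$ extends simplex by simplex to a selection of $(C_\sigma)_{\sigma\in\Sigma}$. By (3), this is a $\delta$-response. It satisfies $|s-u^*|>\rho$ on $U$, contrary to (2). So (B) holds, and the algorithm halts. $\square$

## 5. Well-posed problems with noncomputable solutions

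For $m\ge4$ and $n\ge3$, assertion (a) in the proof of Lemma 4.2 fails because of the Hopf map $S^3\to S^2$. We first use this to encode quadratic systems by sign conditions on a vector field. Write $I=[0,1]$ and $e_3=(0,0,1)$.

**Lemma 5.1.** *From a quadratic system $E$ one can compute six rational polyhedra $A_\nu^\pm\subset(0,1)^4$, $\nu=1,2,3$, such that $E$ is solvable if and only if there is a continuous map $s:I^4\to R^3\setminus\{0\}$ with*

$$s_\nu\ge0\ \text{ on }A_\nu^+,\qquad s_\nu\le0\ \text{ on }A_\nu^-\qquad(\nu=1,2,3).\tag{4}$$

*If $E$ is solvable, one can also require $s=e_3$ on $\partial I^4$.*

**Proof.** Let $E$ be given by (1). We work in the interior of a large rational cube in $R^4$, which is rescaled to $I^4$ at the end. The coordinates are $(y,z,t)\in R^2\times R\times R$.

*Step 1: the sets.* For $0\le i\le p$ and $1\le j\le J$, put

$$D=[-1,1]^2,\qquad D_i=D+(4i,0),$$

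$$R_j=[-2,4p+2]\times[-2,2]\times[3j-1,3j+1],\qquad B_j=R_j\times[0,1].$$

We identify $R_j$ with the bottom face of $B_j$. In the interior of $R_j$ choose disjoint solid tori $N_{0j},\dots,N_{pj}$. They are the images of orientation preserving rational piecewise linear embeddings $\psi_{ij}:(R/\mathbb Z)\times D\to R_j$ with two properties:

- $\psi_{ij}(0,\zeta)=(\zeta+(4i,0),3j)$;
- for $(i,\zeta)\ne(l,\zeta')$, the loops $\psi_{ij}(\cdot,\zeta)$ and $\psi_{lj}(\cdot,\zeta')$ have linking number $q^j_{il}$.

This is the usual construction of a framed link with a prescribed linking matrix, and it is effective. Start with unlinked, untwisted tubes through the squares $D_i\times\{3j\}$. Away from the squares, insert $q^j_{il}$ signed clasps between tubes $i$ and $l$ for $i<l$, and $q^j_{ii}$ signed full twists in tube $i$.

In the $(z,t)$-plane consider the tree

$$Y=\big([3,3J]\times\{-1\}\big)\cup\bigcup_{j=1}^J\big(\{3j\}\times[-1,0]\big),$$

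and put $W_i=D_i\times Y$. The sets $W_i$ are pairwise disjoint, as are the boxes $B_j$. The intersection $W_i\cap B_j$ is the square $\psi_{ij}(\{0\}\times D)$. The set $W_i$ will carry the unknown $a_i$, and the box $B_j$ will impose the $j$th equation.

Define $A_\nu^\pm$ so that (4) consists of the following conditions.

(S1) $s_3\ge0$ on every $N_{ij}$, and $s_3\le0$ on the closure of $\partial B_j\setminus\bigcup_iN_{ij}$ for every $j$.

(S2) $s_1\ge0$ on every longitude $\psi_{ij}((R/\mathbb Z)\times\{(1,0)\})$.

(S3) $s_3=0$ on every $\partial D_i\times Y$.

(S4) For $\nu=1,2$, $\pm s_\nu\ge0$ on the side $y_\nu=\pm1$ of the square $D_0\times\{(3,0)\}$.

By normalization, it is enough to consider maps into $S^2$. For each integer $a$, fix a continuous map $\omega_a$ from $D$ to the closed upper hemisphere such that, in complex notation,

$$\omega_a(\zeta)=\big((\zeta/|\zeta|)^a,0\big),\qquad\zeta\in\partial D.$$

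*Step 2: the Hopf invariant.* Let $s:\partial B_j\to S^2$ satisfy (S1) and (S2). It maps $\partial N_{ij}$ to the equator. Let $a_i$ be its winding number on the meridian $\psi_{ij}(\{0\}\times\partial D)$. We claim that

$$\text{the Hopf invariant of }s\text{ is }\pm q_j(a_0,\dots,a_p).\tag{5}$$

By (S2), the winding number on the longitude is zero. Maps from a torus to a circle are classified by these two winding numbers. Hence, on $(R/\mathbb Z)\times\partial D$, the map $s\circ\psi_{ij}$ is homotopic within the equator to $(\xi,\zeta)\mapsto\omega_{a_i}(\zeta)$. The upper hemisphere is a disc, so this extends to a homotopy between the same two maps on the solid torus, with values in that hemisphere.

Let $\kappa:S^2\to S^2$ be a map of degree one that collapses the lower hemisphere to a point. Then $s$ is homotopic to $\kappa\circ s$. By the preceding paragraph, $\kappa\circ s$ is homotopic to the map that equals $\kappa\omega_{a_i}(\zeta)$ on each $N_{ij}$ and is constant elsewhere.

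The map $\kappa\omega_{a_i}:D/\partial D\to S^2$ has degree $a_i$, and after a homotopy it is piecewise linear. The preimage of a generic point therefore consists of loops $\psi_{ij}(\cdot,\zeta)$, whose signed number in $N_{ij}$ is $a_i$. Two such preimages have linking number $\sum_{i,l}q^j_{il}a_ia_l$, up to an overall orientation sign. Lemma 2.3 gives (5).

*Step 3: a map gives a solution.* Let $s$ map the whole cube to $S^2$ and satisfy (S1)–(S4). By (S3) and the connectedness of $Y$, the winding number $a_i$ of $(s_1,s_2)$ on $\partial D_i\times\{(z,t)\}$ is independent of $(z,t)\in Y$. By (S4), the linear homotopy from $(s_1,s_2)$ to $y$ has no zero on $\partial D_0\times\{(3,0)\}$. Hence $a_0=1$. Since $s|_{\partial B_j}$ extends over $B_j$, (5) gives $q_j(a)=0$ for every $j$.

*Step 4: a solution gives a map.* Let $a$ solve $E$. Define

$$s(y,z,t)=\omega_{a_i}(y-(4i,0))\ \text{ on }W_i,\qquad s(\psi_{ij}(\xi,\zeta))=\omega_{a_i}(\zeta)\ \text{ on }N_{ij}.$$

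The definitions agree on the overlaps. By Tietze's theorem, extend $s$ over the rest of each $\partial B_j$ with values in the lower hemisphere. Conditions (S1)–(S4) hold. By (5) and Lemma 2.3, $s$ extends over every $B_j$ as a map into $S^2$.

Let $A$ be the union of all the $B_j$ and $W_i$. These polyhedra and their nonempty pairwise intersections are contractible, and no three of them meet. So $A$ has the homotopy type of a graph, and $s:A\to S^2$ is null-homotopic. Put $s=e_3$ on the boundary of the large cube, which is disjoint from $A$. The resulting map is still null-homotopic. By the homotopy extension property, it extends over the cube. $\square$

Next we express the sign conditions by a convex lower-level objective. We call a function *effectively smooth* if it is $C^\infty$ and its derivatives are computable on rational boxes, uniformly in the order and the box.

**Lemma 5.2.** *From a quadratic system $E$ one can compute a continuous function $g_E:R^4\times R^3\to[0,\infty)$ that is convex in $u$, vanishes when $u=0$ or $x\notin(0,1)^4$, and has the following properties.*

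(i) *If $E$ is not solvable, then for every $\rho>0$ there is $\delta>0$ such that each continuous $s:I^4\to R^3$ with $g_E(x,s(x))\le\delta$ on $I^4$ satisfies $\min|s|<\rho$.*

(ii) *If $E$ is solvable, one can compute an effectively smooth map $s_E:R^4\to S^2$ that equals $e_3$ outside $(0,1)^4$ and satisfies $g_E(x,s_E(x))=0$ for all $x$.*

*The function $g_E$ can be chosen either effectively smooth or rational piecewise quadratic.*

**Proof.** Take a rational triangulation of $I^4$ in which the sets $A_\nu^\pm$ are subcomplexes. Let $\lambda_v$ be the barycentric coordinate function of the vertex $v$. Compute a rational $\eta>0$ such that each $\lambda_v$ changes by less than $1/10$ over distances at most $3\eta$, and such that every $A_\nu^\pm$ is more than $3\eta$ from $\partial I^4$. Put

$$\chi(x)=\frac{\sum_v(\lambda_v(x)-\frac1{10})_+\,v}{\sum_v(\lambda_v(x)-\frac1{10})_+}.$$

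The denominator is positive because $\max_v\lambda_v\ge1/5$. If $|x-x'|\le3\eta$, every vertex that contributes to $\chi(x)$ has $\lambda_v(x')>0$. Thus $\chi$ maps the $3\eta$-neighborhood in $I^4$ of each subcomplex into that subcomplex.

Choose functions $b_\nu^\pm\ge0$ that are positive on $A_\nu^\pm$ and vanish outside its $\eta$-neighborhood, and define

$$g_E(x,u)=\sum_{\nu=1}^3\big[b_\nu^+(x)\,\theta(-u_\nu)+b_\nu^-(x)\,\theta(u_\nu)\big].\tag{6}$$

In the piecewise quadratic version, the $b_\nu^\pm$ are rational piecewise linear and $\theta(t)=t_+$. In the smooth version, they are finite sums of standard bump functions, and

$$\theta(t)=te^{-1/t}\quad(t>0),\qquad\theta(t)=0\quad(t\le0).\tag{7}$$

This function is convex, since $\theta''(t)=t^{-3}e^{-1/t}$ for $t>0$.

(i) For $\delta$ small enough, $g_E(x,s(x))\le\delta$ implies $\pm s_\nu\ge-\rho/2$ on $A_\nu^\pm$. The continuous map with coordinates $\operatorname{sign}(s_\nu)(|s_\nu|-\rho/2)_+$ then satisfies (4). By Lemma 5.1 it has a zero, and at that point $|s|\le\sqrt3\rho/2<\rho$.

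(ii) Take the map from Lemma 5.1 that equals $e_3$ on $\partial I^4$. On a fine rational subdivision, replace its vertex values by nearby rational vectors with the same coordinate signs, keeping the boundary values. Linear interpolation gives a nowhere zero rational piecewise linear map $s$ that satisfies (4) and equals $e_3$ on $\partial I^4$. These properties are decidable, so such a map can be found by exhaustive search.

Extend $s\circ\chi$ by $e_3$ outside $I^4$. This map is continuous and nowhere zero. It satisfies the sign conditions on the $3\eta$-neighborhoods of the $A_\nu^\pm$, and equals $e_3$ within $3\eta$ of $\partial I^4$. Convolve it with a standard nonnegative mollifier of rational radius less than $\eta$. For a small enough radius the result has no zero, and such a radius can be found by search. Normalizing the result gives $s_E$. $\square$

The following theorem shows that uniqueness and stability together do not make the solution computable.

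**Theorem 5.1.** *Let $m\ge4$, $n\ge3$, $X=[0,1]^m$ and $K=[-1,1]^n$. Let $\alpha\in(0,1)$ be left computable. There is a computable $C^\infty$ function $g:X\times K\to[0,\infty)$, convex in $u$, such that for*

$$f(x,u)=|x|^2+|u|^2,\qquad h(x,u,v)=g(x,v)-g(x,u),\tag{8}$$

*OPEC$(f,h)$ is Hadamard well-posed, and its solution is $x^*=(\alpha,0,\dots,0)$, $u^*=0$.*

**Proof.** First let $m=4$ and $n=3$. Let $\{\alpha_k\}$ be a computable strictly increasing sequence of rationals with limit $\alpha$. Let $r_1,r_2,\dots$ be a computable enumeration of the rationals in $(0,1)$. The set $\{k:r_k<\alpha\}$ is computably enumerable. By Lemma 2.2, there is a computable sequence of quadratic systems with

$$E_k\text{ solvable}\iff r_k<\alpha.$$

Consider the pairwise disjoint cubes

$$Q_k=(r_k,2^{-k},0,0)+\min\{2^{-k-1},1-r_k\}\,I^4\subset X.$$

Transfer the smooth function $g_{E_k}$ from $I^4$ to $Q_k$ by translation and scaling in $x$, and call the result $g_k$. When $r_k<\alpha$, transfer $s_{E_k}$ in the same way and call it $s^k$.

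Define the decidable sets

$$M=\{k:r_k>\alpha_k\},\qquad M_j=\{k\in M:r_k<\alpha_j\}.$$

If $k\in M_j$, then $\alpha_k<r_k<\alpha_j$. Hence $k<j$ and $E_k$ is solvable. We can therefore compute from $j$ the effectively smooth map $w_j:X\to S^2$ that equals $s^k$ on $Q_k$ for $k\in M_j$, and equals $e_3$ elsewhere. With $\theta$ as in (7), put

$$g(x,u)=\sum_{k\in M}\epsilon_kg_k(x,u)+\sum_{j=1}^\infty\epsilon_j'\,\theta(\alpha_j-x_1)\,|u-w_j(x)|^2.\tag{9}$$

The positive rationals $\epsilon_k,\epsilon_k'$ are computed so that the term with index $k$ in each series has $C^k$ norm at most $2^{-k}$ on $X\times K$. Then $g$ is computable, $C^\infty$, nonnegative and convex in $u$. In particular $h\in\mathcal H$, and $T_h(x)$ is the set of minimizers of $g(x,\cdot)$.

Suppose that $x_1<\alpha$, and consider any $j$ with $\alpha_j>x_1$. If $x\in Q_k$ for some $k\in M$, then $r_k\le x_1<\alpha_j$. So $k\in M_j$ and $w_j(x)=s^k(x)$. If $x$ lies in no such cube, then $w_j(x)=e_3$. In both cases $w_j(x)$ is a unit vector $w(x)$ independent of $j$, and both series in (9) vanish at $u=w(x)$. The second series is positive at every other $u$. Thus

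$$T_h(x)=\{w(x)\},\qquad f(x,w(x))\ge1.$$

Suppose that $x_1\ge\alpha$. The second series vanishes and $g(x,0)=0$, so $0\in T_h(x)$. It follows that $(x^*,0)$ is the unique solution, with value $\alpha^2<1$. We have also shown that $\min_ug(x,u)=0$ for every $x$, so $G_h=g$.

It remains to prove that the solution is essential. Let $\rho>0$. Every interval $(\alpha,\alpha+t)$ contains $r_k$ for arbitrarily large $k$. So there is $k$ with $r_k>\alpha$ such that $Q_k$ lies within $\rho$ of $x^*$. Then $k\in M$ and $E_k$ is not solvable. Every $\delta$-response $s$ satisfies

$$g_k(x,s(x))\le\delta/\epsilon_k\quad\text{on }Q_k.$$

By Lemma 5.2(i), if $\delta$ is small enough, then $|s(x)|<\rho$ for some $x\in Q_k$. Hence $(x^*,0)$ is essential, and Theorem 3.1 gives Hadamard well-posedness.

For larger $m$ and $n$, add $\sum_{\nu>3}u_\nu^2$ to (9), and let $g$ be independent of $x_5,\dots,x_m$. Again $G_h=g$ and $(x^*,0)$ is the unique solution. A $\delta$-response satisfies $\sum_{\nu>3}s_\nu^2\le\delta$, and the preceding argument applies to its first three coordinates on the face $x_5=\dots=x_m=0$. $\square$

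Combining the last two sections gives the complete answer for cubes.

**Theorem 5.2.** *Let $X=[0,1]^m$ and $K=[-1,1]^n$, with $m,n\ge1$. The following are equivalent.*

(i) *One algorithm computes the solution of every Hadamard well-posed problem with data in $\mathcal D$, to any prescribed accuracy, from names of the data.*

(ii) *Every Hadamard well-posed problem with computable data in $\mathcal D$ has a computable solution.*

(iii) *$m\le3$ or $n\le2$.*

**Proof.** Theorem 4.1 shows that (iii) implies (i), and clearly (i) implies (ii). If (iii) fails, Theorem 5.1 with a noncomputable, left computable $\alpha$ contradicts (ii). $\square$

**Remark 5.1.** For computable data the optimal value is always left computable, since it exceeds a rational $b$ exactly when $\max\{G_h,f-b\}>0$ on $X\times K$. By Theorem 5.1, every left computable number in $(0,1)$ is the optimal value of a computable Hadamard well-posed problem when $m\ge4$ and $n\ge3$. In these dimensions, well-posedness therefore places no further restriction on the computability of the value.

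**Remark 5.2.** For noncomputable $\alpha$, the data in Theorem 5.1 cannot be real analytic. For analytic data, $G_h$ is continuous and subanalytic, and the Łojasiewicz inequality gives $d(z,\Gamma_h)\le NG_h(z)^{1/N}$ for some integer $N$. As in the exact penalization of Luo, Pang, Ralph and Wu [20], a unique solution is then the unique minimizer of $f+N'G_h^{1/N}$ on $X\times K$ for a large integer $N'$. It is thus computable whenever the data are.

Finally, we show that stability cannot be recognized even from a finite exact description of the problem.

**Theorem 5.3.** *Fix $m\ge5$, $n\ge3$, $X=[0,1]^m$ and $K=[-1,1]^n$. No algorithm decides Hadamard well-posedness for the problems (8) in which $g$ is continuous, convex in $u$, and given by rational quadratic polynomials on finitely many rational polytopes. This remains true for problems whose unique solution is known to be the origin.*

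**Proof.** Additional coordinates are handled as in Theorem 5.1, so let $m=5$ and $n=3$. Write $x=(x',t)\in I^4\times I$. Given a quadratic system $E$, take the piecewise quadratic function (6) and put

$$g(x,u)=t\,g_E(x'/t,u)\quad(t>0),\qquad g((x',0),u)=0.$$

The functions $tb_\nu^\pm(x'/t)$, extended by zero, are continuous and rational piecewise linear. So $g$ has the required form. Since $g\ge0$ and $g(x,0)=0$, we have $G_h=g$, and the origin is the unique solution.

If $E$ is not solvable, apply Lemma 5.2(i) on the cubes $(tI^4)\times\{t\}$, which shrink to the origin as $t\to0$. This shows that the solution is essential.

If $E$ is solvable, put $s(x)=s_E(x'/\max\{t,\tau\})$ for $\tau>0$. This map is continuous and $|s|=1$. We have $g(x,s(x))=0$ for $t\ge\tau$, and $g(x,s(x))\le\tau\max_{I^4\times K}g_E$ otherwise. So for every $\delta>0$ there is a $\delta$-response of constant norm one, and the solution is not essential.

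By Theorem 3.1, the problem is Hadamard well-posed exactly when $E$ is not solvable. Lemma 2.2, applied to the halting set, completes the proof. $\square$

**Remark 5.3.** All the problems constructed in this proof are well-posed in the sense of [9].
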